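# Sparsity in Unknown Levels: Reaching the Weighted ℓ1 Phase Transition with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Algorithms for sparsity in levels are told the levels and the local sparsities, and they can fail when told wrongly. For $m$ Gaussian measurements of a fixed signal of length $n$, we show that this information can be dispensed with. A reweighted $\ell_1$ algorithm that receives neither the levels nor the local sparsities recovers the signal exactly, with high probability, within a factor $1+O(\varepsilon)$ of the phase transition of optimally weighted $\ell_1$ minimization. The levels may be any $r$ consecutive intervals with $r\log(en/r)\le c\varepsilon^3m$. The algorithm also satisfies an oracle inequality for compressible signals and Gaussian noise. No fixed convex regularizer reaches this transition, even for three levels. The analysis rests on a finite-sample comparison between the debiased square-root Lasso and a Gaussian vector.

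**INDEX TERMS** Compressed sensing, Kac–Rice formula, phase transitions, reweighted $\ell_1$ minimization, sparsity in levels, structured sparsity.

## I. INTRODUCTION

### A. COMPRESSED SENSING AND STRUCTURE INFORMATION

Compressed sensing [2], [3] reconstructs a sparse vector $x\in\mathbb R^n$ from $y=Ax\in\mathbb R^m$. A standard decoder is
$$\min_{z\in\mathbb R^n}\ \sum_{i=1}^n t_i|z_i|\quad\text{subject to } Az=y, \tag{1}$$
with positive weights $t_i$. For Gaussian $A$ and equal weights, recovery of a $k$-sparse vector changes from unlikely to likely near $m=n\psi(k/n)$ [4], [5]. Here, with $\gamma$ standard normal,
$$\psi(\theta)=\inf_{t\ge0}\left\{\theta(1+t^2)+(1-\theta)\,\mathbb E(|\gamma|-t)_+^2\right\}. \tag{2}$$

Fewer measurements suffice when the indices split into levels of different densities and the decoder knows this structure. Blanchard [1] tested how much the quality of that knowledge matters for greedy algorithms. Exact information gave a large gain, partial information gave a modest one, and minimal information gave none. Incorrect information made every levels algorithm fail on vectors that the standard algorithms recovered.

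Exact information is rarely available. We therefore ask how much of the gain comes from the structure of the signal, and how much comes from being told about it.

### B. OUTLINE AND CONTRIBUTIONS

Section II reviews the model and earlier work, defines the number $\Psi$ of measurements used by optimally weighted $\ell_1$ minimization, and introduces an algorithm for unknown levels.

Section III contains the main results. Theorem 1 compares the debiased solution of a weighted $\ell_1$ problem with a Gaussian vector, in finite dimensions and for an arbitrary fixed signal. Theorem 2 uses it to prove exact recovery with high probability from Gaussian measurements when $\Psi<(1-9\varepsilon)m$ and $r\log(en/r)\le c_0\varepsilon^3m$. There is no condition on the level sizes or on the magnitudes of the nonzero entries.

Section IV establishes the limits. Theorem 3 shows that, in the same range of $r$, no choice of levels and weights in (1) does appreciably better. Theorem 4 shows that every fixed convex regularizer does worse, in some cases by a factor arbitrarily close to two. The theorems are proved in Appendix A.

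### C. NOTATION

The Euclidean and spectral norms are both written $\|\cdot\|$. For an index set $T$, the restrictions of a vector and of the columns of a matrix are $x_T$ and $A_T$. The symbol $\gamma$ denotes a standard normal variable or vector, and $\phi$ denotes its density. Positive absolute constants $c,C$ may change from line to line.

Soft thresholding is $\eta(u;t)=\operatorname{sign}(u)(|u|-t)_+$. We set
$$R(\mu,t)=\mathbb E\big(\eta(\mu+\gamma;t)-\mu\big)^2,\qquad D(\mu,t)=\mathbb P(|\mu+\gamma|>t),$$
$$N(u,t)=\mathbf 1\{|u|>t\},\qquad U(u,t)=\min(u^2,t^2)+2N(u,t).$$
With vector arguments, $R,D,N,U$ denote sums over the coordinates.

## II. STRUCTURED SPARSITY

### A. SPARSITY IN LEVELS

**Definition 1 (Sparsity in Levels [6], [7]):** Let $\mathbf n=(n_1,\dots,n_r)$ with $0=n_0<n_1<\dots<n_r=n$, and let $S_i=\{n_{i-1}+1,\dots,n_i\}$. Given integers $\mathbf k=(k_1,\dots,k_r)$ with $0\le k_i\le|S_i|$, the model $\Sigma_{(\mathbf k,\mathbf n)}$ consists of the vectors with at most $k_i$ nonzeros in each level $S_i$.

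**Definition 2 (Oracle Measurement Number):** Set
$$\Psi(\mathbf k,\mathbf n)=\sum_{i=1}^r|S_i|\,\psi\!\left(k_i/|S_i|\right). \tag{3}$$
Let $\Psi_r(x)$ be the minimum of (3) over all models with at most $r$ levels that contain $x$.

Since $\psi$ is concave, splitting a level never increases the minimum. A full level costs its size, and an empty level costs nothing.

### B. KNOWN AND UNKNOWN STRUCTURE

#### 1) KNOWN LEVELS

Restricted isometry guarantees for greedy algorithms in levels appear in [1], [7]. Phase transitions for (1) were studied in [8], [9], [10]. For a fixed number of proportionally growing levels, optimal weights place the transition at (3). This is also the cost of measuring and decoding each level separately. All of these methods receive the structure as input.

#### 2) LEARNING THE STRUCTURE

Reweighted $\ell_1$ minimization was developed in [11]. Methods for learning subband weights [12] and block partitions [13] perform well in experiments, but come without a sharp measurement guarantee. Model-based recovery [14] can be applied to a union of level models, at the price of a constant factor in $m$, which can exceed the whole gain in (3). Trying every structure takes $n^{O(r)}$ runs, which is polynomial only for bounded $r$.

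Message passing suggests that an adaptive denoiser should reach (3) [15]. Tuning a threshold by unbiased risk estimation was analyzed in [16], and state evolution for nonseparable Lipschitz denoisers in [17]. Those results concern limiting errors as the dimensions grow proportionally. We know of no published guarantee of exact recovery at (3), without exhaustive search, for a growing number of unknown levels.

#### 3) GAUSSIAN DESCRIPTIONS OF THE LASSO

A debiased Lasso solution resembles the signal plus white noise. This was used for risk estimation in [18] and quantified for Lipschitz statistics in [19], [20]. Our comparison needs neither Lipschitz statistics nor proportional dimensions. It parametrizes the solution together with its subgradient, as Zhou [21] did for a fixed design. It then applies the Kac–Rice formula, which Asgari, Montanari, and Saeed [22] used for asymptotics of convex risk minimization.

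### C. A REWEIGHTING ALGORITHM FOR UNKNOWN LEVELS

Throughout, $m\le n$, the vector $x\in\mathbb R^n$ and the noise level $\sigma\ge0$ are fixed, and
$$y=Ax+\sigma\xi, \tag{4}$$
where $A$ and $\xi$ have independent standard normal entries.

The algorithm has two parameters, a tolerance $\varepsilon$ and a cap $r\in\{1,\dots,n\}$ on the number of levels. It uses the first $p=m-\lceil\varepsilon m\rceil$ rows $(A_1,y_1)$ for fitting. The other rows $(A_0,y_0)$ are kept for validation, as in [25]. Put
$$J=\left\lceil\varepsilon^{-1}\sqrt{2\log(n/(\varepsilon m))}\right\rceil,\qquad t_{\max}=J\varepsilon.$$
Let $\mathcal T$ consist of the vectors in $\{\varepsilon,2\varepsilon,\dots,J\varepsilon\}^n$ that are piecewise constant with at most $r$ pieces. Let $t^0=(t_{\max},\dots,t_{\max})$.

For positive weights $t$, let $z=z(t)$ solve the square-root Lasso [23]
$$\min_z\ \|y_1-A_1z\|+\sum_i t_i|z_i|. \tag{5}$$
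Write $T=\operatorname{supp}(z)$ and $\rho=\|y_1-A_1z\|$. Let $\nu=\nu(t)$ be a dual solution, so that
$$\|\nu\|\le1,\quad \rho\nu=y_1-A_1z,\quad |(A_1^*\nu)_i|\le t_i,\quad (A_1^*\nu)_i=t_i\operatorname{sign}(z_i)\ \text{ for } i\in T. \tag{6}$$
We assume that (5) is solved exactly, by a measurable rule depending only on $(A_1,y_1,t)$. The validation error is
$$\hat a(t)=\|y_0-A_0z(t)\|/\sqrt{m-p}.$$

New weights are chosen by minimizing Stein's unbiased risk estimate, as in SureShrink [24]. Here the level boundaries are optimized too.

> **Algorithm 1: DetectLevels$(u)$.**
>
> Return a minimizer of $U(u,t)$ over all $t\in\mathcal T$ with $N(u,t)\le p-3\varepsilon m$. If there is no such $t$, return $t^0$.

This is a dynamic program with $O(nJrm)$ operations. Its state is the current coordinate, its weight, the number of pieces used, and the partial sum of $N$.

> **Algorithm 2: Reweighting in Unknown Levels.**
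>
> **Initialization:** Set $\Gamma=\{(1+\varepsilon^2)^j:j\in\mathbb Z\}$ and $l=1$.
>
> **Iteration $l$:**
> 1. Set $z=z(t^{l-1})$, $\nu=\nu(t^{l-1})$, $\hat a=\hat a(t^{l-1})$. If $\hat a=0$, return $\hat x=z$.
> 2. For each $\tau\in\Gamma$ with $|\tau\sqrt p-\hat a|\le\varepsilon\hat a$, form the candidate $\mathrm{DetectLevels}(z/\tau+A_1^*\nu/\|\nu\|)$.
> 3. Let $t^l$ be a candidate with the smallest validation error.
> 4. If $\hat a(t^l)>(1-\varepsilon/7)\hat a$, return $\hat x=z$.

An iteration solves $O(1/\varepsilon)$ convex programs and dynamic programs.

## III. RECOVERY GUARANTEES FOR UNKNOWN LEVELS

The weights in Algorithm 2 depend on the matrix that is used again in the next iteration. We handle this dependence by describing the solutions of (5) for all of $\mathcal T$ at once.

It is convenient to treat the noise as an extra coordinate. Let $\tilde x=(x,\sigma)$ and $G=[A_1\mid\xi_1]$, where $\xi_1$ holds the first $p$ entries of $\xi$. Then $y_1=G\tilde x$. Extend $z$ by $z_{n+1}=0$, and take complements of index sets in $\{1,\dots,n+1\}$.

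**Definition 3 (Error, Scale, and Effective Noise):** Set
$$a(t)=\big(\|z(t)-x\|^2+\sigma^2\big)^{1/2}.$$
Fix a mesh $\delta\in(0,1]$. When $a(t)>0$, let $\tau(t)$ be the integer power of $1+\delta$ with
$$\tau(t)\le a(t)/\sqrt p<(1+\delta)\tau(t),$$
and define $g(t)\in\mathbb R^n$ by
$$\frac{z(t)}{\tau(t)}+\frac{A_1^*\nu(t)}{\|\nu(t)\|}=\frac{x}{\tau(t)}+g(t). \tag{7}$$
For Algorithm 2 we take $\delta=\varepsilon^2$.

The first lemma shows that (7) is well defined.

**Lemma 1:** Fix positive weights $t$. Almost surely, if $a(t)>0$, then $\tilde x_{T^c}\ne0$ and one of the following holds:

- (I) $|T|<p$, $\rho>0$, and $\|\nu\|=1$;
- (II) $|T|=p$, $\rho=0$, and $0<\|\nu\|<1$.

*Proof:* Almost surely, three facts hold for all $T\subset\{1,\dots,n\}$ and all $b=(\pm t_i)_{i\in T}$.

- If $|T|>p$, the system $G_T^*\nu=b$ has no solution.
- If $1\le|T|\le p$, then $G_T$ is injective, and the solution lying in its range has norm different from one.
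- If $|T|<p$ and $\tilde x_{T^c}\neq0$, then $y_1$ is outside the range of $G_T$.

For the support of $z$, the first fact gives $|T|\le p$. If $|T|=p$ or $\tilde x_{T^c}=0$, the residual lies in the range of $G_T$, so the second fact forces $\rho=0$. When $\tilde x_{T^c}=0$, injectivity then gives $z=\tilde x$ and $a(t)=0$. Otherwise the second fact gives (II) for $|T|=p$, and the third gives (I) for $|T|<p$. ∎

By (6), the error and the subgradient satisfy one scalar identity. We therefore allow one exceptional coordinate. Call a Borel function $F\ge0$ on $\mathbb R^n$ *$M$-bounded* if $\mathbb EF(\gamma)\le M$ and, for each $j$, there is a Borel function $F^{(j)}$ not depending on the $j$th coordinate such that
$$F(g)e^{-g_j^2/2}\le F^{(j)}(g),\qquad \mathbb EF^{(j)}(\gamma)\le M.$$
Let $\Omega$ be the event $\|G\|\le4\sqrt n$. The standard Gaussian norm bound gives $\mathbb P(\Omega^c)\le e^{-n/2}$.

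**Theorem 1 (Gaussian Comparison):** Assume (4), let $1\le p\le n$, and fix $t\in[1/n,\infty)^n$. For every integer power $\tau$ of $1+\delta$, let $F_\tau$ be $M$-bounded. Then
$$\mathbb E\big[F_{\tau(t)}(g(t));\ a(t)>0,\ \Omega\big]\le C\delta^{-1}n^4e^{3\delta^2p}M. \tag{8}$$

For $\delta=p^{-1/2}$, the loss in (8) is polynomial in $n$, whatever $x$, $\sigma$, and $t$ may be. Chernoff bounds for Gaussian noise thus pass to $g(t)$ with essentially their full exponent.

To measure the quality of a weight vector at scale $\tau$, define its *load*
$$L(\tau,t)=\max\big\{R(x/\tau,t)+\sigma^2/\tau^2,\ D(x/\tau,t)\big\}.$$
We will show that the solution of (5) always lies at a scale where its load is at least about $p$. Weights with a smaller load at the current scale must then reduce the error. A level structure supplies such weights.

**Lemma 2:** Suppose $(\mathbf k,\mathbf n)$ has at most $r$ levels and $\Psi=\Psi(\mathbf k,\mathbf n)\le m$. Then some $t^*\in\mathcal T$ satisfies, for all $\tau>0$,
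$$L(\tau,t^*)\le\Psi+3\varepsilon m+\frac{\operatorname{dist}(x,\Sigma_{(\mathbf k,\mathbf n)})^2+\sigma^2}{\tau^2}. \tag{9}$$

*Proof:* For $\theta>0$, the minimizer $t_\theta$ in (2) solves $\theta t=(1-\theta)\mathbb E(|\gamma|-t)_+$. Gaussian integration by parts gives
$$R(0,t)+t\,\mathbb E(|\gamma|-t)_+=D(0,t). \tag{10}$$
Consequently,
$$\psi(\theta)=\theta(1+t_\theta^2)+(1-\theta)R(0,t_\theta)=\theta+(1-\theta)D(0,t_\theta). \tag{11}$$
On a level of density $\theta$, round $t_\theta$ up to a positive multiple of $\varepsilon$ and cap it at $t_{\max}$. Use $t_{\max}$ if $\theta=0$. This defines $t^*$.

On the $k_i$ largest entries of level $i$, use $R(\mu,t)\le1+t^2$ and $D(\mu,t)\le1$. On the other entries use $R(\mu,t)\le R(0,t)+\mu^2$ and $D(\mu,t)\le D(0,t)+\mu^2$. These bounds are in Lemma 3 of the appendix.

Rounding multiplies $1+t_\theta^2$ by at most $1+2\varepsilon$. Capping adds at most $\varepsilon m$ to either sum, because (10) gives
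$$R(0,t_{\max})\le D(0,t_{\max})\le e^{-t_{\max}^2/2}\le\varepsilon m/n. \tag{12}$$
Summing over the levels with (11) proves (9). ∎

For the running time, let $\Lambda=\|\tilde x\|/\sigma$ if $\sigma>0$, and $\Lambda=\|x\|/\min_{x_i\ne0}|x_i|$ if $\sigma=0$. Take $\Lambda=1$ when $\tilde x=0$.

**Theorem 2 (Recovery in Unknown Levels):** There are absolute constants $\varepsilon_0,c_0,C>0$ with the following property. Assume (4), let $0<\varepsilon\le\varepsilon_0$, and suppose
$$r\log(en/r)\le c_0\varepsilon^3m. \tag{13}$$
With probability at least $1-e^{-c_0\varepsilon^3m}$, Algorithm 2 stops within $C\varepsilon^{-1}\log(2\Lambda)$ iterations, and
$$\|\hat x-x\|^2+\sigma^2\le\frac{\operatorname{dist}(x,\Sigma_{(\mathbf k,\mathbf n)})^2+\sigma^2}{1-9\varepsilon-\Psi(\mathbf k,\mathbf n)/m} \tag{14}$$
for every $(\mathbf k,\mathbf n)$ with at most $r$ levels and $\Psi(\mathbf k,\mathbf n)<(1-9\varepsilon)m$. In particular, on this event $\hat x=x$ if $\sigma=0$ and $\Psi_r(x)<(1-9\varepsilon)m$.

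One may take $r$ to be the largest integer allowed by (13), so the algorithm needs no information about $x$ or $\sigma$. For $x$ in the model, the bound on $\|\hat x-x\|^2$ tends to $\sigma^2\Psi/(m-\Psi)$ as $\varepsilon\to0$. With one level, this is the noise sensitivity of the optimally tuned Lasso [26].

## IV. QUALITY OF ALGORITHM KNOWLEDGE

### A. THE PHASE TRANSITION

The next theorem allows the levels and weights to be chosen after seeing both $x$ and $A$.

**Theorem 3 (Converse):** Assume the hypotheses of Theorem 2, with $\sigma=0$ and $m\le(1-\varepsilon)\Psi_r(x)$. With probability at least $1-e^{-c_0\varepsilon^3m}$, the vector $x$ does not solve (1) for any positive weights with at most $r$ constant pieces.

If Algorithm 2 returns $x$, then $x$ solves (1) with the final weights. Theorems 2 and 3 therefore place its phase transition at $\Psi_r(x)$, up to a factor $1+O(\varepsilon)$.

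As an illustration, take the pattern in [1, Fig. 3], where $n=2048$ and eight equal levels are alternately half full and empty. For the minimal, partial, and exact descriptions used there, (3) is approximately $1194$, $1128$, and $851$. With no description it is also $1194$. This agrees with the ordering observed for the greedy algorithms. When the pattern is scaled to large $n$, Algorithm 2 approaches the measurement ratio of the exact description without receiving any description.

### B. FIXED CONVEX REGULARIZERS

The reweighting cannot be replaced by one convex penalty. Let $w_{k,b}$ be the expected Euclidean norm of the $k$ entries of largest magnitude in a standard normal vector of length $b$.

**Theorem 4 (Convex Regularizers):** Let $n=Kb$ with integers $K\ge2$ and $1\le k\le b$, and let $0<\beta<1$. For every convex $f:\mathbb R^n\to\mathbb R$, there is a vector $x$ in a model with at most three levels and $\Psi=b\psi(k/b)$ such that the following holds. If $A$ is Gaussian and
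$$m\le k-1+(1-1/K)w_{k,b}^2-\sqrt{8n\log(4/\beta)}, \tag{15}$$
then $x$ uniquely minimizes $f(z)$ subject to $Az=Ax$ with probability at most $\beta$.

Let $b\to\infty$ with $K,\beta$ fixed and $k/b\to\theta\in(0,1]$, and choose $q$ with $\mathbb P(|\gamma|>q)=\theta$. The right side of (15), divided by $b$, tends to $\theta+(1-1/K)\mathbb E[\gamma^2;|\gamma|>q]$. Moreover,
$$\theta+\mathbb E[\gamma^2;|\gamma|>q]\ge\theta(1+q^2)+R(0,q)>\psi(\theta).$$
For large $K$, convexity therefore costs a factor greater than one at every density. At $\theta=1$ the factor is at least $2-1/K$.

### C. MANY LEVELS AND DYADIC STRUCTURE

The quantity $r\log(en/r)$ in (13) cannot be replaced by one of smaller order if (14) is to hold. Every $s$-sparse vector lies in a model with at most $2s+1$ levels and $\Psi\le s$. For $m\ge2s$, (14) thus gives a constant-factor $\ell_2/\ell_2$ guarantee for ordinary $s$-sparse approximation. Such a guarantee needs $m\ge cs\log(n/s)$ when, for example, $s\le\sqrt n$ [29].

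Wavelet models typically have densities that decrease from coarse to fine levels [6]. In that case the number of levels is irrelevant.

**Corollary 1:** Let $\varepsilon\le\varepsilon_0$ and $m\ge C\varepsilon^{-4}\log^{3/2}(en)$, and run Algorithm 2 with $r=J$. Then the conclusion of Theorem 2 also covers models with any number of levels, provided that $k_i/|S_i|$ is monotone in $i$.

*Proof:* The bound on $m$ implies (13). Since $t_\theta$ is monotone in $\theta$, the weights in Lemma 2 are monotone. They take at most $J$ values and so belong to $\mathcal T$. The proof of Theorem 2 uses the model only through (9). ∎

## V. CONCLUSION

For Gaussian measurements of a fixed signal, knowledge of the levels has no first-order effect on the weighted $\ell_1$ phase transition as long as $r\log(en/r)=o(m)$. A failed reconstruction, together with its dual solution, contains enough information to improve the weights.

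The benchmark here is weighted $\ell_1$ minimization, and we make no claim about the empirical transitions of the greedy algorithms in [1]. The constants are not optimized and give no guarantee at the problem sizes tested there. Multilevel Fourier sampling and adversarial noise are outside the present analysis.

## APPENDIX A: PROOFS

### A. TECHNICAL LEMMAS

The properties of $R$ in the first lemma are classical; see, for example, [24].

**Lemma 3:** The functions $R(\mu,t)$ and $D(\mu,t)$ increase with $|\mu|$, and
$$\mathbb EU(\mu+\gamma,t)=R(\mu,t)+1, \tag{16}$$
$$\tfrac17\min(|\mu|,1+t)^2\le R(\mu,t)\le\min\{1+t^2,\ R(0,t)+\mu^2\}, \tag{17}$$
$$D(\mu,t)\le D(0,t)+\mu^2.$$
The load is nonincreasing in $\tau$, and for $s\ge1$,
$$L(\tau/s,t)\le(2s^2-1)L(\tau,t). \tag{18}$$

*Proof:* Equation (16) is Stein's identity. Take $\mu\ge0$. Differentiation gives
$$\partial_\mu D=\phi(t-\mu)-\phi(t+\mu)\in[0,\mu/2],\qquad \partial_\mu R=2\mu(1-D).$$
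Since $R\to1+t^2$ as $\mu\to\infty$, monotonicity and the upper bounds follow. On the event $\gamma\le-1$, whose probability exceeds $1/7$, we have $\mu-\eta(\mu+\gamma;t)\ge\min(\mu,1+t)$. This proves the lower bound.

The derivative formula shows that $R$ is concave in $\mu^2$, so $R(s\mu,t)\le s^2R(\mu,t)$. Also $\mu\phi(t-\mu)\le0.4t+0.25$, and hence
$$\mu\,\partial_\mu D\le\tfrac12\min(\mu,1+t)^2\le4R(\mu,t).$$
Thus $\frac{d}{ds}D(s\mu,t)\le4sR(\mu,t)$, which integrates to $D(s\mu,t)\le D(\mu,t)+2(s^2-1)R(\mu,t)$. Summing over the coordinates gives (18). ∎

**Lemma 4:** Let $u=\mu+\gamma$, and let $(X,V)$ be one of the following pairs:

1. $X=\pm N(u,t)$ and $V=D(\mu,t)$;
2. $X=(\eta(u;t)-\mu)^2$ and $V=R(\mu,t)+D(\mu,t)$;
3. $X=U(u,t)-U(u,t')$ and $V=R(\mu,t)+D(\mu,t)+R(\mu,t')+D(\mu,t')$.

Then $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le C_1\lambda^2V$ for $0\le\lambda\le1/64$, where $C_1$ is absolute.

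*Proof:* The first case is the usual Bernoulli bound. In the other cases, let $t_-\le t_+$ be the smallest and largest thresholds involved. For any constant $X_0$, symmetrization and convexity give
$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le\mathbb E\cosh\big(2\lambda(X-X_0)\big). \tag{19}$$

Suppose $|\mu|\ge1$, and let $X_0$ be the value of $X$ at $\gamma=0$. Then $|X-X_0|\le B|\gamma|+\gamma^2+2$ with $B=1+2\min(|\mu|,t_+)$. Hence (19) is at most
$$\tfrac12\mathbb E\cosh(4\lambda B\gamma)+\tfrac12\mathbb E\cosh\big(4\lambda(\gamma^2+2)\big)\le e^{C\lambda^2B^2}.$$
By (17), $B^2\le63R(\mu,t_+)$.

Suppose $|\mu|<1$, and let $X_0$ be the constant value of $X$ on $|u|\le t_-$. Off that set, $|X-X_0|\le2(u^2-t_-^2+2)$. Since $\cosh s\le1+s^2e^{|s|}$, (19) is at most
$$1+C\lambda^2\,\mathbb E\big[e^{(u^2-t_-^2)/8};\ |u|>t_-\big].$$
It remains to bound this expectation by $CD(\mu,t_-)$. For $t_-<2$, the expectation is bounded above and $D$ is bounded below by absolute constants.

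For $t_-\ge2$, condition on $u>t_-$; the negative tail is symmetric. The overshoot $s=u-t_-$ has density proportional to $e^{-Q(s)}$, where $Q(s)=(t_--\mu)s+s^2/2$. Also $(u^2-t_-^2)/8\le Q(s)/2$. Since $Q(s)/2\ge Q(s/2)$, the conditional expectation is at most $\int_0^\infty e^{-Q/2}\big/\int_0^\infty e^{-Q}\le2$. ∎

### B. GAUSSIAN COMPARISON

We use the Kac–Rice formula [30, Thm. 6.2 and Prop. 6.5]. Let $Z$ be a smooth Gaussian field from a $d'$-dimensional manifold to $\mathbb R^{d'}$ whose value at each point has a nondegenerate law. Then, for Borel $f\ge0$,
$$\mathbb E\sum_{Z(\zeta)=0}f(\zeta)=\int f(\zeta)\,\mathbb E\big[|\det Z'(\zeta)|\,\big|\,Z(\zeta)=0\big]\,p_{Z(\zeta)}(0)\,d\zeta, \tag{20}$$
where $p_{Z(\zeta)}$ is the density of $Z(\zeta)$.

**Proof of Thm. 1:**

*Step 1: The field.* Fix $T\subset\{1,\dots,n\}$ with $d=|T|\le p$ and $\kappa=\|\tilde x_{T^c}\|>0$. Fix signs on $T$, and let $b=(\pm t_i)_{i\in T}$ carry those signs. Let $j$ be the first index maximizing $|\tilde x_j|$ over $T^c$, and put $I=\{1,\dots,n+1\}\setminus\{j\}$.

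The parameter $\zeta$ consists of:

- a vector $z_T$ in the open orthant with the chosen signs;
- a vector $v_{I\setminus T}$;
- a unit vector $\omega\in\mathbb R^p$;
- a scalar, which is $\rho>0$ with $s=1$ if $d<p$, and $s>1$ with $\rho=0$ if $d=p$.

Put $z_{T^c}=0$, $h=z-\tilde x$, $a=\|h\|$, and $v_T=sb$. Since $h_j\ne0$, we may define $v_j$ by
$$\langle h,v\rangle+\rho=0. \tag{21}$$
Set
$$Z(\zeta)=\big(Gh+\rho\omega,\ G_I^*\omega-v_I\big)\in\mathbb R^{p+n}.$$
At a zero, (21) gives $v=G^*\omega$. By Lemma 1 and (6), a solution of (5) with $a(t)>0$ gives a zero of one of these fields, with $\omega=\nu/\|\nu\|$ and $s=1/\|\nu\|$. On $\Omega$, this zero satisfies
$$|v_i|\le st_i\ \ (i\le n),\qquad \|v\|\le4\sqrt n. \tag{22}$$
It therefore suffices to sum the test function over all zeros satisfying (22).

*Step 2: The density.* Split $G$ into $G^*\omega$ and its component $G^\perp$ on $\omega^\perp$. These are independent and standard Gaussian. In these coordinates,
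$$Z=\big(G^\perp h,\ \langle G^*\omega,h\rangle+\rho,\ (G^*\omega)_I-v_I\big).$$
Its law is nondegenerate, and
$$p_Z(0)=(2\pi a^2)^{-(p-1)/2}\,\phi(v)/|\tilde x_j|. \tag{23}$$
Given $Z=0$, the $(p-1)\times d$ matrix $W=G_T^\perp$ has independent centered Gaussian rows with covariance $H=\mathrm{Id}-h_Th_T^*/a^2$. Since $a^2=\|h_T\|^2+\kappa^2$,
$$\det H=\kappa^2/a^2,\qquad H^{-1}=\mathrm{Id}+h_Th_T^*/\kappa^2.$$

*Step 3: The determinant.* The variables $v_{I\setminus T}$ contribute a block $-\mathrm{Id}$ and can be eliminated. For $d<p$ and $d=p$, respectively, the remaining Jacobian is
$$\begin{pmatrix}0&W^*&0\\ W&\rho\,\mathrm{Id}&0\\ v_T^*&0&1\end{pmatrix},\qquad \begin{pmatrix}0&W^*&-b\\ W&0&0\\ v_T^*&0&0\end{pmatrix}.$$
The first has absolute determinant $\rho^{p-1-d}\det(W^*W)$, whose mean is
$$(p-1)!\,\frac{\kappa^2}{a^2}\,\frac{\rho^{p-1-d}}{(p-1-d)!}. \tag{24}$$
The second has absolute determinant $s^{-1}\det[W^*\mid v_T]^2$, whose mean is
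$$\frac{(p-1)!}{s}\det H\;v_T^*H^{-1}v_T=\frac{(p-1)!}{sa^2}\big(\kappa^2\|v_T\|^2+\langle h_T,v_T\rangle^2\big)\le(p-1)!\,\frac{\kappa^2}{a^2}\,\frac{\|v\|^2}{s}. \tag{25}$$
The inequality uses (21) with $\rho=0$, which gives $|\langle h_T,v_T\rangle|\le\kappa\|v_{T^c}\|$.

None of these expressions depends on $\omega$. Integrating over the sphere and applying the duplication formula collects the constants into
$$C_p=\frac{2\pi^{p/2}}{\Gamma(p/2)}\cdot\frac{(p-1)!}{(2\pi)^{(p-1)/2}}=2^{(p+1)/2}\,\Gamma\!\left(\tfrac{p+1}2\right)\le C(p/e)^{p/2},$$
where $\Gamma(\cdot)$ is the gamma function.

*Step 4: Change of variables.* Fix a power $\tau$ of $1+\delta$, and restrict to $\alpha=a/\tau\in[\sqrt p,(1+\delta)\sqrt p)$. Put $g=v+h/\tau\in\mathbb R^{n+1}$. Its first $n$ coordinates are those in (7). By (21),
$$\phi(v)=\phi(g)\,e^{-\rho/\tau+\alpha^2/2}.$$
With the scalar parameter fixed, $dz_T\,dv_{I\setminus T}=\tau^d\,dg_I$. By (23)–(25), the measure in (20) is at most
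$$C_p\alpha^{-p}e^{\alpha^2/2}\cdot\frac{\kappa^2}{a|\tilde x_j|}\cdot\phi(g)\,dg_I\cdot\begin{cases}\dfrac{(\rho/\tau)^{p-1-d}e^{-\rho/\tau}}{(p-1-d)!}\,\dfrac{d\rho}{\tau},&d<p,\\[3mm] \|v\|^2\,ds/s,&d=p.\end{cases} \tag{26}$$

Apply $q-1-\log q\le(q-1)^2/2$ with $q=\alpha^2/p\in[1,1+3\delta]$. This bounds the first factor by $Ce^{3\delta^2p}$. The second factor is at most $(n+1)|\tilde x_j|/a$, and $a\ge|\tilde x_j|$.

The measure in $\rho$ has mass one. In the other case, (22) and $t_i\ge1/n$ give $s\le4n^{3/2}$. The last factor is then at most $16n\,ds/s$ on $(1,4n^{3/2}]$, which has mass at most $Cn^2$.

*Step 5: Summation.* Fix $j$, $\tau$, and $s$. By (22), the vector $g_I$ determines $T$ and its signs, because
$$T=\{i\in I:\ i\le n,\ |x_i/\tau+g_i|>st_i\}.$$
Different signed supports therefore give disjoint regions of integration in $g_I$.

If $j\le n$, then $F_\tau(g)\phi(g)\le F_\tau^{(j)}(g)\phi(g_I)$. If $j=n+1$, then $F_\tau(g)\phi(g)\le F_\tau(g)\phi(g_I)$. In both cases the bound depends only on $g_I$ and integrates to at most $M$.

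Finally, for fixed $j$, the suprema of $|\tilde x_j|/a$ over the successive windows with $a\ge|\tilde x_j|$ sum to at most $3/\delta$. Summing (26) over the windows and the $n+1$ choices of $j$ proves (8). ∎

### C. RECOVERY IN UNKNOWN LEVELS

Assume (13), with $\varepsilon_0\le1/100$ and $c_0\le1$ sufficiently small. Then $\varepsilon^3m\ge1$, so $\varepsilon^{-2}\le n$ and $t_{\max}^2\le5\log n$. Also $J\le n/(\varepsilon^2m)\le n/r$. Therefore
$$|\mathcal T|\le(en/r)^rJ^r\le e^{2c_0\varepsilon^3m},\qquad en\le e^{c_0\varepsilon^3m}. \tag{27}$$

**Lemma 5:** Fix $t\in\mathcal T$ and a deterministic set of scales in $\Gamma$. For each such scale $\tau$, let $X_\tau(g)=\sum_{i\le n}X_{\tau,i}(g_i)$. Suppose each summand is a function from Lemma 4, with $\mu=x_i/\tau$ and deterministic thresholds at most $t_{\max}$. Let $V_\tau$ be the sum of the corresponding values $V$. The event that $\Omega$ holds, $a(t)>0$, the scale $\tau=\tau(t)$ belongs to the given set, and
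$$X_\tau(g(t))-\mathbb EX_\tau(\gamma)\ge\varepsilon(m+V_\tau)/4 \tag{28}$$
has probability at most $Cn^6e^{-c\varepsilon^2m}$.

*Proof:* Put $\lambda=\varepsilon/(4C_1)$ and
$$F_\tau(g)=\exp\Big(\lambda\big[X_\tau(g)-\mathbb EX_\tau(\gamma)-\varepsilon(m+V_\tau)/4\big]\Big).$$
Set $F_\tau=0$ at the other scales. Each centered summand is at most $C(g_i^2+\log n)$. For small $\varepsilon_0$, its exponential factor multiplied by $e^{-g_i^2/2}$ is thus at most $n$. Applying Lemma 4 to the other factors shows that $F_\tau$ is $M$-bounded with $M=ne^{-\lambda\varepsilon m/4}$. Apply Markov's inequality and Theorem 1 with $\delta=\varepsilon^2$. For small $\varepsilon_0$, the factor $e^{3\varepsilon^4p}$ is absorbed. ∎

**Proof of Thm. 2:** We first show that, with the stated probability, the following hold for all $t\in\mathcal T$.

- **(E1)** $|\hat a(t)-a(t)|\le\varepsilon a(t)/50$.
- **(E2)** If $a(t)>0$, then $L(\tau(t),t)>p-\varepsilon m$.
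- **(E3)** Suppose $a(t)>0$, write $\tau=\tau(t)$, and suppose $\min_{\mathcal T}L(\tau,\cdot)\le p-4\varepsilon m$. Then $t'=\mathrm{DetectLevels}(x/\tau+g(t))$ satisfies $L(\tau,t')\le p-2\varepsilon m$.

*Property (E1).* Given $G$, the validation residual has independent $\mathcal N(0,a(t)^2)$ entries. There are at least $\varepsilon m$ of them, so (E1) fails for a given $t$ with probability at most $2e^{-c\varepsilon^3m}$.

*Property (E2).* Write $\tau=\tau(t)$, $\mu=x/\tau$, and $u=\mu+g(t)$. In case (I) of Lemma 1, (6) and (7) give $z_i/\tau=\eta(u_i;t_i)$. Hence
$$\sum_i\big(\eta(u_i;t_i)-\mu_i\big)^2+\sigma^2/\tau^2=a(t)^2/\tau^2\ge p.$$
In case (II), $|u_i|>t_i$ on $T$, so $N(u,t)\ge p$. If $L(\tau,t)\le p-\varepsilon m$, one of these two sums exceeds its Gaussian mean by at least $\varepsilon m$, while $V_\tau\le2m$. This implies (28).

*Property (E3).* At each scale where the hypothesis on the load holds, fix a minimizer $t^*$ of $L(\tau,\cdot)$. This choice is deterministic. If (E3) fails, then one of three events occurs.

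1. We have $N(u,t^*)>p-3\varepsilon m$. This exceeds its mean by at least $\varepsilon m$, and $V_\tau\le m$.

2. Some $t'\in\mathcal T$ has $D(\mu,t')>p-2\varepsilon m$ and $N(u,t')\le p-3\varepsilon m$. The deviation $\Delta=D(\mu,t')-N(u,t')$ is at least $\varepsilon m$, and $m+V_\tau\le2m+\Delta$.

3. Some $t'\in\mathcal T$ has $D(\mu,t')\le m$ and $\Delta=R(\mu,t')-R(\mu,t^*)>2\varepsilon m$, but $U(u,t')\le U(u,t^*)$. By (16), $U(u,t^*)-U(u,t')$ exceeds its mean by at least $\Delta$, and $m+V_\tau\le5m+\Delta$.

Indeed, outside the first event, $t^*$ is feasible in Algorithm 1. Outside the other two, its output satisfies both bounds required for $L(\tau,t')\le p-2\varepsilon m$. Each of the three events implies (28).

By Lemma 5 and a union bound over $t$ and $t'$, the total failure probability is at most
$$e^{-n/2}+2|\mathcal T|e^{-c\varepsilon^3m}+Cn^6|\mathcal T|^2e^{-c\varepsilon^2m}.$$
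By (27), this is at most $e^{-c_0\varepsilon^3m}$ when $c_0$ is small. Assume from now on that (E1)–(E3) and Lemma 1 hold for all $t\in\mathcal T$.

*Progress.* Let $t$ be the current weights, and suppose that the hypotheses of (E3) hold. By (E1), Step 2 of Algorithm 2 tries $\tau=\tau(t)$, so $t'$ is a candidate.

If $a(t')>0$, then (E2) and (E3) give
$$L(\tau(t'),t')>p-\varepsilon m,\qquad L(\tau,t')\le p-2\varepsilon m.$$
Monotonicity gives $s=\tau/\tau(t')>1$, and (18) gives $2s^2-1\ge1+\varepsilon$. Therefore
$$a(t')\le\frac{1+\varepsilon^2}{\sqrt{1+\varepsilon/2}}\,a(t)\le(1-\varepsilon/5)\,a(t).$$
This also holds if $a(t')=0$. By (E1), $\hat a(t')\le(1-\varepsilon/7)\hat a(t)$, so the algorithm continues.

*The output.* Suppose the algorithm returns $z(t)$. If $a(t)=0$, then (14) holds. Otherwise the preceding paragraph shows that every member of $\mathcal T$ has load greater than $p-4\varepsilon m$ at $\tau=\tau(t)$. Let $B^2=\operatorname{dist}(x,\Sigma_{(\mathbf k,\mathbf n)})^2+\sigma^2$. Lemma 2 and $p\ge(1-2\varepsilon)m$ give
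$$(1-9\varepsilon)m-\Psi<\frac{B^2}{\tau^2}\le\frac{(1+\varepsilon^2)^2p\,B^2}{a(t)^2}\le\frac{mB^2}{a(t)^2}.$$
This is (14).

*The number of iterations.* By Lemma 3 and (12), $L(\tau,t^0)\le\varepsilon m+\|\tilde x\|^2/\tau^2$. Thus (E2) gives $a(t^0)^2\le2\|\tilde x\|^2$.

Every nonzero $a(t)$ is at least $\|\tilde x\|/\Lambda$. This is immediate if $\sigma>0$, and follows from $\tilde x_{T^c}\ne0$ in Lemma 1 if $\sigma=0$. Each continuing iteration reduces $\hat a$ by the factor $1-\varepsilon/7$. By (E1), there are at most $C\varepsilon^{-1}\log(2\Lambda)$ iterations. ∎

### D. LOWER BOUNDS

**Proof of Thm. 3:** The hypothesis implies $x\neq0$. Fix a partition into at most $r$ levels, and let $k_i$ be the actual local sparsities. For $t\ge0$, put $P_i(t)=t\,\partial\|x_{S_i}\|_1$. The set $K_i=\bigcup_{t\ge0}P_i(t)$ is a closed convex cone. Let $K=\prod_iK_i$. If $x$ solves (1) with weights constant on these levels, then $A^*\omega\in K$ for some unit vector $\omega$.

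Set $d_i=\operatorname{dist}(\gamma_{S_i},K_i)$. Following an argument of Foygel and Mackey [27], we show that
$$\sqrt{|S_i|\,\psi(k_i/|S_i|)}\le\mathbb Ed_i+9. \tag{29}$$
This is trivial for $k_i=0$. Otherwise the projection of $\gamma_{S_i}$ onto $K_i$ lies in $P_i(t_\gamma)$, where $t_\gamma$ is a $k_i^{-1/2}$-Lipschitz function of $\gamma$. Put $\bar t=\mathbb Et_\gamma+2/\sqrt{k_i}$ and $\bar d=\operatorname{dist}(\gamma_{S_i},P_i(\bar t))$. Whenever $|t_\gamma-\mathbb Et_\gamma|\le2/\sqrt{k_i}$, changing only the support coordinates of the projection gives $\bar d\le d_i+4$.

Each of $\sqrt{k_i}\,t_\gamma$, $d_i$, and $\bar d$ has variance at most one. By Chebyshev's inequality, all three are within two of their means with positive probability. Thus $\mathbb E\bar d\le\mathbb Ed_i+8$. Since (2) gives $\mathbb E\bar d^2\ge|S_i|\psi(k_i/|S_i|)$, we obtain (29). Jensen's inequality now yields
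$$\mathbb E\operatorname{dist}(\gamma,K)\ge\sqrt{\Psi_r(x)}-9\sqrt r.$$

Let $\omega$ range over unit vectors, and let $h$ range over the polar cone of $K$ with $\|h\|\le1$. For independent standard normal $\gamma_0,\gamma,\gamma'$, Gordon's inequality [31] gives
$$\mathbb E\min_\omega\max_h\big(\langle\omega,Ah\rangle+\gamma_0\|h\|\big)\ge\mathbb E\min_\omega\max_h\big(\langle\gamma,h\rangle+\|h\|\langle\gamma',\omega\rangle\big).$$
Consequently, by (13) and $m\le(1-\varepsilon)\Psi_r(x)$,
$$\mathbb E\min_\omega\operatorname{dist}(A^*\omega,K)\ge\sqrt{\Psi_r(x)}-\sqrt m-10\sqrt r\ge\varepsilon\sqrt m/4.$$
The minimum is a $1$-Lipschitz function of $A$, so it vanishes with probability at most $e^{-\varepsilon^2m/32}$. A union bound over at most $(en/r)^r$ partitions completes the proof. ∎

**Proof of Thm. 4:** We use the descent cone comparison that motivates atomic norms [28]. Divide the indices into $K$ consecutive blocks of length $b$. Let $\mathcal F$ be the compact set of unit vectors that are $k$-sparse and supported in one block. Let $x$ maximize $f$ on $\mathcal F$. Its block and the intervals on either side give the required model.

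Let $S$ be a set of $k$ indices in that block containing the support of $x$. The closed descent cone $\mathcal C$ of $f$ at $x$ contains $x'-x$ for all $x'\in\mathcal F$. Taking limits, it contains the $(k-1)$-dimensional space of vectors supported on $S$ and orthogonal to $x$.

Given $\gamma$, let $x^j\in\mathcal F$ maximize $\langle\gamma,\cdot\rangle$ in the $j$th of the other blocks. Then $\mathcal C$ also contains
$$h=-x+\frac1{K-1}\sum_{j=1}^{K-1}x^j.$$
This vector is orthogonal to the preceding space, with $\|h\|^2=K/(K-1)$ and $\mathbb E\langle\gamma,h\rangle=w_{k,b}$. Writing $\Pi_{\mathcal C}$ for projection onto $\mathcal C$, Jensen's inequality gives
$$\mathbb E\|\Pi_{\mathcal C}\gamma\|^2\ge k-1+(1-1/K)\,\mathbb E\langle\gamma,h\rangle_+^2\ge k-1+(1-1/K)w_{k,b}^2.$$
By [5, Thm. II], unique recovery has probability at most $\beta$ whenever $m\le\mathbb E\|\Pi_{\mathcal C}\gamma\|^2-\sqrt{8n\log(4/\beta)}$. This condition follows from (15). ∎
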